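\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Q}{\mathrm Q}
\newcommand{\G}{\mathcal G}
\newcommand{\hh}{\mathbf h}

\begin{document}

\title[Uncomputable exponents in strong noise]{Uncomputable exponents in filtering of Markov chains in strong noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite state Markov chain with positive transitions and a unique most likely state is observed, through a nonconstant function, in white Gaussian noise of intensity $\sigma$. The MAP filter improves on the a priori guess by $\exp\{-(V+o(1))\sigma^2\}$ as $\sigma\to\infty$. We show that the exponents $V$ of models with rational data are exactly the positive left computably enumerable numbers, both in discrete and in continuous time. In particular $V$ may be uncomputable. In discrete time the $o(1)$ term can vanish arbitrarily slowly, already with $20$ states. The discrete time examples use a three-valued observation function, and neither effect occurs there if this function is two-valued or injective.
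\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_n)_{n\in\mathbb Z}$ be a stationary ergodic Markov chain on $\{1,\dots,d\}$ with transition matrix $\Lambda=(\lambda_{ij})$ and invariant distribution $\mu$. It is observed through
$$
Y_n=h(X_n)+\sigma\xi_n,
$$
where $h$ is a real function and $\xi$ is an i.i.d.\ standard Gaussian sequence, independent of $X$. The steady state filter is the vector with entries $\pi^\sigma(i)=\P(X_0=i\,|\,Y_n,\ n\le0)$. The maximum a posteriori probability (MAP) estimate errs with probability $\mathcal P^\sigma=1-\E\max_i\pi^\sigma(i)$, and the best guess made without observations errs with probability $\mathcal P^\infty=1-\max_i\mu_i$. We call
$$
\G^\sigma=\mathcal P^\infty-\mathcal P^\sigma
$$
the \emph{gain} of the filter.

The known asymptotic results for filtering errors come with explicit constants. For slowly switching chains these are combinations of transition rates and Kullback--Leibler divergences, found by R.~Khasminskii and O.~Zeitouni \cite{KZ} and G.~Golubev \cite{Go}. The limit $\sigma\to\infty$ was studied by P.~Chigansky \cite{Ch}. He expressed the leading term of the mean square gain, and the limit of $\sigma\G^\sigma$, through the solution of a Lyapunov equation. When $\mu$ has a unique maximal atom, however, his Theorem 2.4 says only that
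\begin{equation}\label{old}
\lim_{\sigma\to\infty}\sigma^p\G^\sigma=0\quad\text{for every }p\ge1 .
\end{equation}

This paper determines how far \eqref{old} can be improved. For positive $\Lambda$ and nonconstant $h$, a large deviations argument gives $\log\G^\sigma\sim-V\sigma^2$, where $V$ is the value of an infinite horizon control problem. Our main results show that in general one can go no further. There is no computable formula for $V$, even for rational $\Lambda$ and $h$ and a fixed number of states, and no general estimate of the remainder. We identify all the numbers which occur as exponents of rational models, and do the same for the Wonham filter. The examples are finely tuned, and in discrete time we show that they cannot have an injective or a two-valued $h$.

The closest earlier result known to us is due to D.~Gamarnik \cite{Ga}. He encoded counter machines in constrained random walks on $\mathbb Z_+^d$ and proved that their large deviation rates are undecidable. There the counters are stored in the infinite state space. Here the chain is finite and forgets its past exponentially fast, and the computation is stored in the least unlikely misleading noise path. For the related uncomputability of the capacity of channels with memory, see \cite{EP}. The description of a set of exponents by one-sided computability follows the pattern of the theorem of M.~Hochman and T.~Meyerovitch on entropies of subshifts \cite{HM}; see also \cite{PLC}. Our representation of signed matrices by positive stochastic ones is a variant of a device of P.~Turakainen \cite{Tu}.

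Section \ref{sec2} states the results. The discrete time proofs are in Section \ref{sec3} and the continuous time proofs in Section \ref{sec4}.

\section{Main results}\label{sec2}

\subsection{Discrete time}
A model $(\Lambda,h)$ is \emph{admissible} if all $\lambda_{ij}$ are positive, $h$ is not constant, and $\mu_1>\mu_j$ for all $j\ne1$. It is \emph{rational} if $\Lambda$ and $h$ have rational entries. We write $^*$ for transposition, $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and $\ell_2$ norms, $H=\mathrm{diag}(h)$, and
$$
V^\sigma=-\sigma^{-2}\log\G^\sigma .
$$
For a real sequence $u=(u_k)_{k\ge0}$, let $\Pi(u)$ be the limit as $n\to\infty$ of the vectors $e^{u_0H}\Lambda^*e^{u_1H}\cdots\Lambda^*e^{u_nH}\mu$, normalized to have total mass one. Put
$$
F_j(u)=\Pi_j(u)-\Pi_1(u),\qquad F(u)=\max_{j\ne1}F_j(u).
$$
The following formula of Freidlin--Wentzell type is our starting point.

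\begin{prop}\label{prop}
For every admissible model,
\begin{equation}\label{V}
\lim_{\sigma\to\infty}V^\sigma=V:=\min\big\{\tfrac12\|u\|^2:\ F(u)\ge0\big\}\in(0,\infty).
\end{equation}
\end{prop}

We call $V$ the \emph{exponent} of the model. A real number is \emph{left computably enumerable} (left-c.e.) if it is the limit of a computable increasing sequence of rationals. It is \emph{computable} if some algorithm approximates it to any requested accuracy. Chaitin's halting probability is left-c.e.\ but not computable.

\begin{thm}\label{thm1}
There is an absolute constant $d_0$ such that the following hold.
\begin{enumerate}
\item[(a)] The exponent of every rational admissible model is left-c.e.
\item[(b)] Every positive left-c.e.\ number is the exponent of a rational admissible model with $d_0$ states and with $h$ taking values in $\{-1,0,1\}$.
\item[(c)] Fix an integer $K\ge2$. No algorithm, given a model as in {\rm(b)} whose exponent is either $1$ or $K$, decides which is the case.
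\end{enumerate}
\end{thm}

Thus no algorithm finds the exponent even up to a constant factor. The next theorem shows that the remainder in \eqref{V} obeys no general bound.

\begin{thm}\label{thm2}
{\rm(a)} For every positive function $\psi$ with $\psi(\sigma)\to0$ as $\sigma\to\infty$, there is an admissible model with $20$ states and with $h$ taking values in $\{-1,0,1\}$, such that
\begin{equation}\label{slow}
\G^\sigma\ge\exp\big\{-\big(V-\psi(\sigma)\big)\sigma^2\big\}\quad\text{for all sufficiently large }\sigma .
\end{equation}
{\rm(b)} There is a single rational admissible model, with $d_0$ states and the same values of $h$, which satisfies \eqref{slow} whenever $\psi(\sigma)=\psi_{\lfloor\sigma\rfloor}$ for a computable sequence of rationals $\psi_n$ decreasing to zero.
\end{thm}

In these examples $h$ takes three values, and state $1$ shares its value with other states. Both features are necessary.

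\begin{thm}\label{thm3}
Suppose that the model is admissible, and that either $h$ takes only two values or $h(j)\ne h(1)$ for all $j\ne1$. Then $|V^\sigma-V|\le\sigma^{-\beta}$ for some $\beta>0$ and all large $\sigma$. If the model is also rational, then $V$ is computable.
\end{thm}

The constant $d_0$ comes from a universal machine and we do not estimate it. Logarithmically slow convergence already occurs in a small explicit model.

\begin{example}\label{ex}
Section \ref{secex} gives a rational admissible model with $14$ states for which $V=\frac12\sum_{n\ge1}\log^2(1+1/n)$ and, with some constants $0<c<C$,
$$
c\,\frac{\sigma^2}{\log\sigma}\le\log\G^\sigma+V\sigma^2\le C\,\frac{\sigma^2}{\log\sigma}\quad\text{for all large }\sigma .
$$
\end{example}

\subsection{Continuous time}
Now let $X=(X_t)_{t\in\Real}$ be a stationary chain with intensity matrix $\Lambda$, and let
$$
dY_t=h(X_t)dt+\sigma dB_t,
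$$
where $B$ is a Brownian motion independent of $X$. The conditional law $\pi^\sigma$ of $X_0$, given the increments of $Y$ up to time $0$, is the steady state of the Wonham filter \cite{LS}. The quantities $\G^\sigma$ and $V^\sigma$ are defined as above. So is admissibility, except that positivity of $\lambda_{ij}$ is required only for $i\ne j$.

\begin{thm}\label{thm4}
For every admissible continuous time model, $V^\sigma$ converges to a limit $V\in(0,\infty)$. The limits arising from rational admissible models are exactly the positive left-c.e.\ numbers. All of them are attained with one fixed number of states and integer valued $h$.
\end{thm}

\section{Proofs in discrete time}\label{sec3}

Below $\sigma$ is large, and $C,c$ are positive constants which do not depend on $\sigma$ and may change from line to line. Put $\hh_k=h(X_{-k})$ and $\zeta_k=\xi_{-k}$ for $k\ge0$. The sequence $u^{[n]}$ is obtained from $u$ by setting the entries of index $k\ge n$ to zero.

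\subsection{Proof of Proposition \ref{prop}}
We use Birkhoff's contraction theorem \cite{Bi}, which was applied to filtering in \cite{AZ}. The projective distance between positive vectors is
$$
\mathsf d(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i}.
$$
It is invariant under positive diagonal matrices, and $|x-y|\le2\mathsf d(x,y)$ for probability vectors. A matrix with positive entries maps the positive cone to a set of finite diameter $\Delta$, and its Lipschitz constant is $\tau=\tanh(\Delta/4)$. If its entries lie in $[\lambda,1]$, then $\tau\le(1-\lambda)/(1+\lambda)$.

Hence, for any positive diagonal matrices $D_k$, the normalized vectors $D_0\Lambda^*D_1\cdots\Lambda^*D_n\mu$ converge. For every $n$, the limits for two sequences $(D_k)$ and $(D'_k)$ differ by at most
\begin{equation}\label{forget}
C\sum_{k<n}\tau^k\max_i|\log D_k(i,i)-\log D'_k(i,i)|+C\tau^n,
\end{equation}
where $C$ and $\tau<1$ are explicit functions of $\min\lambda_{ij}$. In particular $\Pi$ is well defined and continuous under coordinatewise convergence. For finitely supported $u$, it is the law of $X_0$ under the measure proportional to $e^{\langle u,\hh\rangle}d\P$. By the Bayes formula, $\pi^\sigma$ is the limit corresponding to $D_k=\exp\{\zeta_kH/\sigma+(\hh_kH-H^2/2)/\sigma^2\}$. Therefore
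\begin{equation}\label{approx}
|\pi^\sigma-\Pi(\zeta/\sigma)|\le C\sigma^{-2}.
\end{equation}

For $\delta\ge0$ let
$$
W(\delta)=\min\big\{\tfrac12\|u\|^2:F(u)\ge-\delta\big\}.
$$
The constraint can be met by using $u_0$ alone, since $h$ is not constant. Balls in $\ell_2$ are compact under coordinatewise convergence, so the minimum is attained and $W(\delta)\uparrow W(0)=V$ as $\delta\downarrow0$. Also $V>0$, because $\Pi(0)=\mu$. The proposition is now a consequence of the following bounds.

\begin{lem}\label{bounds}
If $u$ is a minimizer in \eqref{V}, then
\begin{equation}\label{two}
W(C\sigma^{-2})-\frac1\sigma\ \le\ V^\sigma\ \le\ V-\frac12\sum_{k\ge C\log\sigma}u_k^2+\frac{2\log\sigma}\sigma .
\end{equation}
\end{lem}

\begin{proof}
Note that $\G^\sigma=\E\max_j\big(\pi^\sigma(j)-\pi^\sigma(1)\big)$. Take $N=\lceil C\log\sigma\rceil$ with $\tau^N\le\sigma^{-2}$. If $\pi^\sigma(j)>\pi^\sigma(1)$ for some $j$, then \eqref{forget} and \eqref{approx} give $F(\zeta^{[N]}/\sigma)\ge-C\sigma^{-2}$, and so $\frac12\|\zeta^{[N]}\|^2\ge\sigma^2W(C\sigma^{-2})$. Since $\E\exp\{\frac12(1-\sigma^{-2})\|\zeta^{[N]}\|^2\}=\sigma^N$, Markov's inequality yields
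$$
\G^\sigma\le\sigma^N\exp\{-(\sigma^2-1)W(C\sigma^{-2})\}.
$$
This proves the left inequality.

The right inequality needs more care, because in our examples $F$ has no positive values near $u$. Choose $j\ne1$ with $F_j(u)\ge0$. As $F_j(0)<0$, there is an $n$ such that $w=u^{[n]}$ satisfies $F_j(u-w)<0$. The function $t\mapsto F_j(u-tw)$ is thus real analytic and not identically zero. Hence $|F_j(u-w/\sigma)|\ge\sigma^{-K}$ for some $K\ge1$ and all large $\sigma$. Now take $N=\lceil C\log\sigma\rceil$, with $C$ so large that changing the entries of index $k\ge N$ alters $F_j$ by at most $\sigma^{-3K}$. Put $v=u^{[N]}$ and $d\Q=L\,d\P$, where
$$
L=\frac{\exp\{\langle v,\hh\rangle+\sigma\langle v,\zeta\rangle-\sigma^2\|v\|^2/2\}}{\E e^{\langle v,\hh\rangle}} .
$$
Under $\Q$ the law of $X$ is tilted by $e^{\langle v,\hh\rangle}$, and $\zeta'=\zeta-\sigma v$ is standard Gaussian and independent of $X$. Since $L$ is a function of the observations, $\pi^\sigma$ is still the conditional law of $X_0$ under $\Q$. So $G=\pi^\sigma(j)-\pi^\sigma(1)$ satisfies
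$$
\E_\Q G=F_j(v)\ge-\sigma^{-3K}.
$$
The variable $\Xi=\exp\{-\langle w,\hh\rangle/\sigma-\langle w,\zeta'\rangle\}$ is also a function of the observations, so
$$
\E_\Q G\,\Xi=F_j(v-w/\sigma)\,\E_\Q\Xi .
$$
Moreover $\E_\Q\Xi\ge c$ and $\E_\Q\Xi^2\le C$. The Cauchy--Schwarz inequality and $|G|\le1$ give $\E_\Q|G|\ge\E_\Q G^2\ge c\sigma^{-2K}$. Hence
$$
\E_\Q G^+=\tfrac12\big(\E_\Q|G|+\E_\Q G\big)\ge c\sigma^{-2K}.
$$
Finally, $\log L\le\frac12\sigma^2\|v\|^2+\sigma\langle v,\zeta'\rangle+C\sqrt N$, and $\Q(\langle v,\zeta'\rangle>\log\sigma)=o(\sigma^{-2K})$. Therefore
$$
\G^\sigma\ge\E_\Q G^+L^{-1}\ge c\sigma^{-2K}\exp\big\{-\tfrac12\sigma^2\|v\|^2-\sigma\log\sigma-C\sqrt N\big\},
$$
which gives the right inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
For $r\ge0$ put $\bar F(r)=\max\{F(u):\|u\|^2\le2r\}$. If the model and $r$ are rational, \eqref{forget} allows one to compute $\bar F(r)$ to any accuracy, by maximizing over a finite grid of finitely supported sequences. Since $r<V$ if and only if $\bar F(r)<0$, the rationals below $V$ can be enumerated. This proves (a).

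For (b) we first build a chain in which a tie between states $1$ and $2$ forces $u$ to solve a prescribed infinite system of equations. We then make this system describe the run of a machine.

\begin{lem}\label{real}
Let $I$ be a finite set, $h:I\to\{-1,0,1\}$, $M\in\Real^{I\times I}$ and $b,b'\in\Real^I$. Put
$$
R_n(u)=b^*e^{u_1H}Me^{u_2H}\cdots Me^{u_nH}b',\qquad n\ge1.
$$
Suppose that all $R_n$ are nonnegative, and that the system $R_n(u)=0$, $n\ge1$, has exactly one solution $\bar u=(\bar u_k)_{k\ge1}$, with $0<\|\bar u\|<\infty$. Then there is an admissible model with $2|I|+2$ states, and with observation function taking values in $\{-1,0,1\}$, for which $(0,\bar u)$ is the minimizer in \eqref{V}. If $M,b,b'$ are rational, the model is rational and can be computed from them and an upper bound on $\|\bar u\|$.
\end{lem}

\begin{proof}
Add a label $\star$ to $I$. Put $h(\star)=b'_\star=M_{\star\star}=0$, and $M_{\star\alpha}=b_\alpha$, $M_{\alpha\star}=0$ for $\alpha\in I$. Let $p_\alpha=q$ for $\alpha\in I$ and $p_\star=1-q|I|$. Choose rationals $q,\eta>0$ with
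$$
2qe^{\|\bar u\|}<p_\star,\qquad\eta\big(\max|b'_\alpha|+\max|M_{\alpha\alpha'}|\big)\le\tfrac12 .
$$
The states are the pairs $(\alpha,s)$ of a label and a sign $s=\pm1$, and $h(\alpha,s)=h(\alpha)$. The transition probability from $(\alpha,s)$ to $(\alpha',s')$ is
\begin{equation}\label{chain}
\tfrac12p_{\alpha'}\big\{1+\eta s'\big(b'_{\alpha'}+sM_{\alpha'\alpha}\big)\big\}>0 .
\end{equation}
State $1$ is $(\star,+1)$ and state $2$ is $(\star,-1)$.

Write $X_{-k}=(\alpha_k,s_k)$. Each new label has law $p$ and is independent of the past. Given all the labels and $s_{k+1}$, the mean of $s_k$ is $\eta(b'_{\alpha_k}+M_{\alpha_k\alpha_{k+1}}s_{k+1})$. Hence
$$
\E(s_0\,|\,\text{labels})=\sum_{n\ge0}\eta^{n+1}M_{\alpha_0\alpha_1}\cdots M_{\alpha_{n-1}\alpha_n}b'_{\alpha_n},
$$
where the $n$-th term is at most $2^{-n}$ in absolute value. Tilting by $e^{\langle u,\hh\rangle}$ does not change this conditional mean. The labels remain independent, with laws $p_\alpha e^{u_kh(\alpha)}/Z(u_k)$, where $Z(u_k)$ is the normalizing constant. Consequently
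\begin{equation}\label{sos}
\Pi_1(u)-\Pi_2(u)=\frac{p_\star}{Z(u_0)}\sum_{n\ge1}\frac{\eta^{n+1}q^n}{Z(u_1)\cdots Z(u_n)}\,R_n(u)\ \ge\ 0,
\end{equation}
first for finitely supported $u$, and then for all $u$ by continuity.

Since $\Pi_1+\Pi_2=p_\star/Z(u_0)$, we get $\Pi_1\ge p_\star/(2Z(u_0))$, whereas $\Pi_j\le qe^{|u_0|}/Z(u_0)$ for $j\ge3$. So $F_j\le-c$ for $j\ge3$ on the ball $\|u\|\le\|\bar u\|$. On this ball $F(u)\ge0$ holds if and only if all $R_n(u)$ vanish, that is, only at $(0,\bar u)$. In particular $F(0)<0$, so $\mu_1$ is the unique maximal atom. As $F$ is not constant, neither is $h$.
\end{proof}

\begin{lem}\label{poly}
Let $P(x,x')$ be a polynomial on $\Real^m\times\Real^m$ with rational coefficients and of degree at most $D$ in each variable. Let $x_1,x_2,\dots$ be vectors with nonnegative entries, with $x_1$ rational and $0<\sum\|x_n\|^2<\infty$. Suppose that $x_{n+1}$ is the only real solution of $P(x_n,x')=0$ for each $n$. Then one can compute rational data satisfying the assumptions of Lemma \ref{real}, with $|I|$ depending only on $m$ and $D$. The solution $\bar u$ lists the numbers $\log(1+x_n(i))$ in order of $n$, each repeated $D$ times.
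\end{lem}

\begin{proof}
Cut the sequence $(e^{u_k}-1)_{k\ge1}$ into blocks $z^1,z^2,\dots$ of length $\ell=mD$. Regard a block as holding $D$ copies of each of $m$ coordinates. In $P$, replace the $r$-th power of a coordinate by the product of its first $r$ copies. This gives a polynomial $\tilde P(z,z')$ which is affine in each variable.

Let $S_0(z)$ be the squared distance from $z$ to the block representing $x_1$. Let $S(z,z')$ be $\tilde P^2$ plus the squares of all differences between copies of the same coordinate in $z'$. The system $S_0(z^1)=0$, $S(z^n,z^{n+1})=0$, $n\ge1$, has the unique solution $\bar u$ described in the statement.

Both $S_0$ and $S$ have degree at most two in each $e^{u_k}$. Divide each of them by the product of the $e^{u_k}$ over its one or two blocks. They become linear combinations of the functions $\exp\sum_k\iota_ku_k$, indexed by words $\iota$ in $\{-1,0,1\}$ of length $\ell$ and $2\ell$ respectively.

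Now build a directed graph. For each word of length $\ell$ or $2\ell$, take a separate path whose vertices have the letters of the word as their values of $h$. Put $b=1$ at the first vertex of the path, and let $b'$ at its last vertex be the coefficient of the word. Add a cycle of $\ell$ vertices with $h=0$ and with $b=1$ at its first vertex. Join its last vertex to the first vertex of every path with $2\ell$ vertices. All other entries of $b$ and $b'$ are zero, and $M$ is the adjacency matrix.

Then $R_n$ is a sum over directed walks with $n$ vertices. Thus $R_\ell$ is a positive multiple of $S_0(z^1)$, each $R_{(n+1)\ell}$ with $n\ge1$ is a positive multiple of $S(z^n,z^{n+1})$, and all other $R_k$ vanish identically.
\end{proof}

\emph{The machine.} Let $(\varphi_e)$ be a standard enumeration of the partial computable functions on the positive integers. A counter machine has instructions $l=1,\dots,L$ and registers $r_1,\dots,r_J\in\mathbb Z_+$. An instruction does one of three things: it adds one to a register; it subtracts one from a register if that is positive, and branches on whether it was; or it prints $r_1$.

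Counter machines compute all partial computable functions \cite{Mi}. So we may fix one which, started at $l=1$ with $r=(e,0,\dots,0)$, runs forever and prints $\varphi_e(1),\varphi_e(2),\dots$ up to the first undefined value. We arrange that it does not print at the first step or at two consecutive steps.

Let $\bar r_i=1/r_i$ if $r_i\ne0$, and $\bar r_i=0$ otherwise. For any real $r_i$ this is the only real solution of
\begin{equation}\label{inv}
r_i^2\bar r_i=r_i,\qquad r_i\bar r_i^2=\bar r_i .
\end{equation}
Since $r_i\bar r_i$ is the indicator of $r_i\ne0$, interpolation in $l$ writes one step of the machine as $(l',r')=\mathsf T(y)$. Here $y=(l,r,\bar r)$, and $\mathsf T$ is a polynomial map with rational coefficients. Let $\chi(l)$ be a rational polynomial equal to $1$ at the printing instructions and to $0$ at the others.

Fix a rational $\eps\in(0,1)$. Encode the $n$-th configuration $y_n$ by the vector
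\begin{equation}\label{code}
x_n=\big(\gamma_n,\ \gamma_ny_n,\ \eps\chi(l_n)\bar r_{1,n}\big)\in\Real^m,\qquad\gamma_n=\frac{\eps2^{-n}}{L+e},\quad m=2J+3.
\end{equation}
Its last entry is $\eps/r$ if the number $r$ is being printed, and zero if nothing is. Its other entries lie in $[0,\eps(n+1)2^{-n}]$.

Consecutive codes $x=(\gamma,\gamma y,o)$ and $x'=(\gamma',\gamma'y',o')$ satisfy the equations
$$
2\gamma'=\gamma,\qquad(l',r')=\mathsf T(y),\qquad o'=\eps\chi(l')\bar r_1',
$$
together with \eqref{inv} for $(r',\bar r')$. Multiply all but the first equation by powers of $\gamma\gamma'$, to make them polynomial in $(x,x')$, and add up the squares. The result is a rational polynomial $P\ge0$, of degree at most a constant $D$ independent of $e$ and $\eps$, with the following property:
\begin{equation}\label{det}
\begin{gathered}
P(x,x')=0\ \text{ implies }\ x'(1)=x(1)/2,\\
\text{and if }x(1)>0\text{ there is exactly one such }x'.
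\end{gathered}
\end{equation}

Suppose that $\varphi_e$ is total and $\sum_k\varphi_e(k)^{-2}<\infty$. Lemmas \ref{poly} and \ref{real} then give a rational admissible model with a fixed number $d_0$ of states and with exponent
\begin{equation}\label{cost}
V=\kappa(e)+\sum_{k\ge1}\omega\big(\varphi_e(k)\big),
\end{equation}
where
$$
\omega(r)=\frac D2\log^2\Big(1+\frac\eps r\Big),\qquad\kappa(e)=\frac D2\sum_{n\ge1}\sum_{i<m}\log^2\big(1+x_n(i)\big).
$$
The series for $\kappa(e)$ is defined for every $e$, whether or not $\varphi_e$ is total. It is computable uniformly in $e$, by running the machine, and $\kappa(e)\le C_0\eps^2$ with an absolute constant $C_0$. It remains to find a program which compensates for its own overhead $\kappa(e)$.

\begin{lem}\label{fix}
Let $\omega(r)>0$ and $\kappa(e)$ be computable sequences of reals, with $\omega(r)\to0$. Let $\Theta_i$ be a computable strictly increasing sequence of rationals, with finite limit $\Theta$ and with $\Theta_1>\sup_e\kappa(e)$. From programs for these sequences one can compute an $e$ such that $\varphi_e$ is total and the right hand side of \eqref{cost} equals $\Theta$.
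\end{lem}

\begin{proof}
Given $e$, we produce a list $g(e,1),g(e,2),\dots$ in stages, starting with $s_0=\kappa(e)$. At stage $i$, search for positive integers $r,j$ such that
$$
s_i:=s_{i-1}+j\omega(r)\in(\Theta_i-1/i,\ \Theta_i),
$$
and append $j$ copies of $r$ to the list. Such a pair exists because $s_{i-1}<\Theta_i$ and $\omega(r)\to0$. It will be found, because strict inequalities between computable reals can be verified. So $g$ is total and computable, and $\kappa(e)+\sum_k\omega(g(e,k))=\Theta$ for every $e$. By Kleene's recursion theorem \cite{Ro}, from a program for $g$ one can compute an $e$ with $\varphi_e=g(e,\cdot)$.
\end{proof}

Given a left-c.e.\ number $\Theta>0$, take such a sequence with $\Theta_1>0$, and choose $\eps$ with $C_0\eps^2<\Theta_1$. Since $\omega(r)\asymp r^{-2}$, the program from Lemma \ref{fix} has $\sum_k\varphi_e(k)^{-2}<\infty$. Now \eqref{cost} proves (b).

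For (c), take an arbitrary program. Let $\Theta_i=K-2^{-i}$ if it halts within $i$ steps, and $\Theta_i=1-2^{-i}$ otherwise. The construction is effective, since $\Theta_1\ge1/2$ and $\|\bar u\|^2\le2K$. The resulting exponent is $K$ if the program halts and $1$ if it does not. An algorithm as in (c) would therefore solve the halting problem.\qed

\subsection{Proof of Theorem \ref{thm2}}
Choose increasing integers $n_i$ such that $\psi(\sigma)+\sigma^{-1/2}\le8^{-i}$ for all $\sigma\ge n_i$. It is enough to find a model whose minimizer satisfies
\begin{equation}\label{tail}
\sup_{k\ge n_i}|u_k|\ge c2^{-i}\quad\text{for all }i.
\end{equation}
Indeed, if $n_i\le\sigma<n_{i+1}$ and $i$ is large, then $C\log\sigma\le n_{i+1}$, and \eqref{two} gives
$$
V-V^\sigma\ge\tfrac12c^24^{-i-1}-2\sigma^{-1}\log\sigma\ge8^{-i}-\sigma^{-1/2}\ge\psi(\sigma).
$$

(a) Let $A_n,B_n$, $n\ge1$, be nonzero numbers with $B_n/A_n>0$. Suppose that there are row vectors $f_n\in\Real^r$ and matrices $M_1,M_2$ such that
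$$
f_n=f_{n-1}M_1,\qquad(A_n^2,\,-2A_nB_n,\,B_n^2)=f_{n-1}M_2,\qquad n\ge1.
$$
Take $|I|=r+3$ and
\begin{equation}\label{small}
\begin{gathered}
M=\begin{pmatrix}M_1&M_2\\0&0\end{pmatrix},\qquad b^*=(f_1,\,f_0M_2),\\
h^*=(0,\dots,0,1,0,-1),\qquad b'^*=(0,\dots,0,1,1,1).
\end{gathered}
\end{equation}
By induction, $b^*e^{u_1H}M\cdots e^{u_{n-1}H}M=(f_n,f_{n-1}M_2)$, so that
$$
R_n(u)=e^{-u_n}(A_ne^{u_n}-B_n)^2.
$$
If the sequence $\bar u_n=\log(B_n/A_n)$ is nonzero and square summable, Lemma \ref{real} gives a model with $2r+8$ states and minimizer $(0,\bar u)$.

We apply this to $A_n=\sin\pi n\theta$ and $B_n=A_n+\eps2^{-n}$, with $\theta$ irrational. One can take
$$
f_n=\big(1,\ \cos2\pi n\theta,\ \sin2\pi n\theta,\ 2^{-n}\cos\pi n\theta,\ 2^{-n}\sin\pi n\theta,\ 4^{-n}\big).
$$
So there are $20$ states, and $\bar u_n=\log(1+\eps t_n)$ with $t_n=2^{-n}/\sin\pi n\theta$.

Let $a_k$ be the partial quotients of $\theta$, and let $q_{k+1}=a_{k+1}q_k+q_{k-1}$ be the denominators of its convergents. For $k\ge1$, the distance from $n\theta$ to $\mathbb Z$ exceeds $1/(2q_{k+1})$ when $1\le n<q_{k+1}$, and it is less than $1/q_{k+1}$ when $n=q_k$ (see \cite{Kh}). With $y_k=2^{-q_k}q_{k+1}$ this gives
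$$
|t_{q_k}|\ge y_k/\pi,\qquad|t_n|\le2^{q_k-n}y_k\quad\text{for }q_k\le n<q_{k+1}.
$$
Put $a_{k+1}=1$, except at indices $k_1<k_2<\cdots$, chosen successively so that $q_{k_i}\ge n_i$. At $k=k_i$ put $a_{k+1}=\lceil2^{q_k-i}/q_k\rceil$. Then
$$
2^{-i}\le y_k\le2^{-i}+2q_k2^{-q_k}\quad\text{for }k=k_i,
$$
and $y_k\le2q_k2^{-q_k}$ for all other $k$. Hence $\sum t_n^2<\infty$. Choose $\eps>0$ with $|\eps t_n|\le1/2$ for all $n$. Then $\bar u$ is square summable and satisfies \eqref{tail}.

(b) Define a total computable function $\varphi$ as follows. At step $k$, consider the pairs $(e,i)$ with $e,i\le k$ which have not yet been used, and for which the computation of $\varphi_e(i)$ ends within $k$ steps with a value at most $k$. If there are any, use the one with the least $2^e3^i$ and put $\varphi(k)=2^{e+i}$. Otherwise put $\varphi(k)=2^k$.

Every pair with $\varphi_e(i)$ defined is used exactly once, at some step $k\ge\varphi_e(i)$, and $\sum\varphi(k)^{-2}<\infty$. Take the model behind \eqref{cost} for an index of $\varphi$. Its minimizer has an entry $\log(1+\eps/\varphi(k))$ of index at least $k$, for each $k$. If $\psi$ is as in (b), the $n_i$ can be chosen computable, say $n_i=\varphi_e(i)$. Then \eqref{tail} holds with $c=\eps2^{-e-1}$.\qed

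\subsection{Proof of Theorem \ref{thm3}}
We show that for some rational $\beta'>0$ and all small $\delta$,
\begin{equation}\label{holder}
V\le W(\delta)+C\delta^{\beta'} .
\end{equation}
Let $u$ attain $W(\delta)$, so that $\|u\|^2\le2V$. We may assume that $-\delta\le F_j(u)<0$ for some $j\ne1$. It suffices to make $F_j$ nonnegative by changing $u$ by $O(\delta^{\beta'})$ in norm.

Suppose that $h(j)\ne h(1)$. The entries of $\Pi$ are bounded away from zero on the ball, and adding $t$ to $u_0$ multiplies $\Pi_j/\Pi_1$ by $e^{t(h(j)-h(1))}$. So a change of order $\delta$ suffices.

Suppose now that $h$ takes two values. Adding a constant to $h$ does not change $\Pi$, so let these values be $0$ and $h_*$. By \eqref{forget} there is an $n$, depending only on the model, such that $F_j(u-u^{[n]})\le-c$. Freeze the entries $u_k$ with $k\ge n$. Let $f(z)$ be the $j$-th entry minus the first entry of
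$$
e^{u_0H}\Lambda^*\cdots e^{u_{n-1}H}\Lambda^*\,\Pi(u_n,u_{n+1},\dots),
$$
viewed as a function of $z_k=e^{u_kh_*}$, $k<n$. It has the sign of $F_j$ and is affine in each variable. Also $f(1,\dots,1)\le-c$, while $f(z)\ge-C\delta$ at the given point $z$. The coordinates of this point are bounded and bounded away from zero. So for small $\delta$, in the expansion
$$
f(z+w)-f(z)=\sum_{S\ne\emptyset}f_S\prod_{k\in S}w_k
$$
some coefficient satisfies $|f_S|\ge c$. Take $w_k=\pm t$ with independent fair signs, where $0<t\le1$. The sum has mean zero, and its mean absolute value is at least $|f_S|t^{|S|}\ge ct^n$. It is therefore at least $ct^n/2$ for some choice of signs. Taking $t=C\delta^{1/n}$ completes the proof of \eqref{holder}.

The rate of convergence follows from \eqref{holder} and \eqref{two}. For a rational model, enumerate the rational pairs $(r,\delta)$ with $\delta$ small and $\bar F(r)>-\delta$. Each pair gives the upper bound $V\le r+C\delta^{\beta'}$, and the infimum of these bounds is $V$. Together with Theorem \ref{thm1}(a), this shows that $V$ is computable.\qed

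\subsection{Proof for Example \ref{ex}}\label{secex}
Use \eqref{small} and \eqref{chain} with $A_n=n$, $B_n=n+1$ and $f_n=(1,n,n^2)$. There are $14$ states, and $\bar u_n=\log(1+1/n)$. The right inequality in \eqref{two} gives $V-V^\sigma\ge c/\log\sigma$.

Conversely, suppose that $\|u\|\le\|\bar u\|$ and $F(u)\ge-C\sigma^{-2}$. Then \eqref{sos} gives $R_n(u)\le C^n\sigma^{-2}$, and hence $|u_n-\bar u_n|\le\sigma^{-1/2}$ for $1\le n\le c\log\sigma$. So $W(C\sigma^{-2})\ge V-C/\log\sigma$, and the left inequality in \eqref{two} completes the proof.\qed

\section{Proofs in continuous time}\label{sec4}

In this section $u\in L^2(\Real_+)$, $\|u\|$ is its $L^2$ norm, and $\hh_t=h(X_{-t})$. In reversed time the observation is $\int_0^t\hh_sds+\sigma\bar B_t$, where $\bar B$ is a Brownian motion.

\subsection{Proof of Theorem \ref{thm4}: existence of the exponent}
For $T\ge1$, $\eta\in[0,1]$ and a continuous path $U$, let $\Pi^{T,\eta}(U)$ be the law of $X_0$ under the measure proportional to
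$$
\exp\Big\{\int_0^T\hh_t\,dU_t-\frac\eta2\int_0^T\hh_t^2\,dt\Big\}d\P .
$$
The first integral is a finite sum. It is bounded by $C(1+N_T)\sup_{[0,T]}|U|$, where the number $N_T$ of jumps is dominated by a Poisson variable. So $\Pi^{T,\eta}(U)$ is Lipschitz in $(\eta,U)$ on bounded sets, with explicit constants. By the Kallianpur--Striebel formula \cite{LS}, $\pi^\sigma$ is the limit as $T\to\infty$ of $\Pi^{T,\eta}(U)$, with $\eta=\sigma^{-2}$ and $U=\bar B/\sigma+\eta\int_0^\cdot\hh$.

Before normalization, $\Pi^{T,\eta}(U)$ equals $\Phi\mu$ for a positive matrix $\Phi$. Discretizing $\hh$ shows that $\Phi$ is a limit of products of $n$ factors $e^{\Lambda^*T/n}$, interlaced with positive diagonal matrices. For $s\le1$ the entries of $e^{\Lambda^*s}$ lie in $[cs,1]$, so its Birkhoff constant is at most $e^{-cs}$. Hence that of $\Phi$ is at most $e^{-cT}$. Increasing $T$ only replaces $\mu$ by another positive vector. It therefore changes $\Pi^{T,\eta}(U)$ by at most $Ce^{-cT}$, uniformly in $\eta$ and $U$. This takes the place of \eqref{forget}.

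Put $\Pi(u)=\lim_T\Pi^{T,0}(\int_0^\cdot u)$, and define $F$, $W$, $V$ and $\bar F$ as before. The map $\Pi$ is weakly continuous on balls, so again $W(\delta)\uparrow V>0$. Also $V<\infty$, because for $u=(a/s)\mathbf 1_{[0,s]}$ and $s\to0$ the vector $\Pi(u)$ tends to the normalization of $e^{aH}\mu$.

Fix $T$ and $\varrho$. On the event $\sup_{[0,T]}|\bar B/\sigma|\le\varrho$, and for large $\sigma$, the filter is within $Ce^{-cT}$ of $\Pi^{T,0}(\bar B/\sigma)$. Schilder's theorem \cite{DZ} bounds the probability that $\bar B/\sigma$ lies in a closed set by $\exp\{-(J+o(1))\sigma^2\}$, where $J$ is the infimum of $\frac12\|\dot U\|^2$ over that set. It gives
$$
\liminf_{\sigma\to\infty}V^\sigma\ge\min\big\{W(Ce^{-cT}),\ \varrho^2/(2T)\big\}.
$$
Letting $\varrho\to\infty$ and then $T\to\infty$, we get $\liminf V^\sigma\ge V$.

The proof of the right inequality in \eqref{two} applies unchanged, with $u^{[n]}=u\mathbf 1_{[0,n]}$ and $\langle v,\zeta\rangle=\int v\,d\bar B$. The change of measure is now the Cameron--Martin formula. The function $t\mapsto F_j(u-tw)$ is analytic, being a ratio of Laplace transforms of compactly supported measures. Hence $V^\sigma\to V$.

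Finally, the paths $\int_0^\cdot u$ with $\|u\|^2\le2r$ can be uniformly approximated on $[0,T]$ by an explicit finite family of piecewise linear paths from the same ball. On these paths $\Pi^{T,0}$ is a normalized product of matrix exponentials. So for a rational model $\bar F(r)$ is computable, and $V$ is left-c.e.

\subsection{Proof of Theorem \ref{thm4}: realization of the exponents}
We begin with the counterpart of Lemma \ref{real}.

\begin{lem}\label{realct}
Let $I$ be a finite set, $\star\in I$ and $h:I\to\mathbb Z$, and let $M\in\Real^{I\times I}$ and $b\in\Real^I$ be rational. Let the row vector $f_t$ solve $\dot f_t=f_t(M+u_tH)$, starting from the unit vector at $\star$. Suppose that $R_t(u)=f_tb$ is nonnegative for all $t$ and $u$, and that
$$
E_0=\inf\big\{\tfrac12\|u\|^2:\ R_t(u)=0\text{ for all }t\ge0\big\}\in(0,\infty).
$$
Then $E_0$ is the exponent of a rational admissible model with $2|I|$ states and integer valued observation function.
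\end{lem}

\begin{proof}
Let $p_\alpha=q$ for $\alpha\ne\star$ and $p_\star=1-q(|I|-1)$, where $q$ is a small rational. The states are again the pairs $(\alpha,s)$, with $h(\alpha,s)=h(\alpha)$, state $1$ equal to $(\star,+1)$ and state $2$ equal to $(\star,-1)$. The chain jumps from $(\alpha,s)$ to $(\alpha',s')$ at rate
$$
\tfrac12\big\{Kp_{\alpha'}+s'(b_{\alpha'}+sM_{\alpha'\alpha})\big\}.
$$
Here the integer $K\ge1+\|M\|$ is chosen after $q$, so that all these numbers are positive. Counting fictitious jumps from a state to itself, the total rate is $K$.

For compactly supported $u$ we have $\Pi(u)=\rho_0/|\rho_0|$, where $\dot\rho_t=(\Lambda^*+u_{-t}H)\rho_t$ and $\rho_t=\mu$ in the remote past. The vectors $\rho^\pm(\alpha)=\rho(\alpha,+1)\pm\rho(\alpha,-1)$ satisfy
$$
\dot\rho^+=(-K+u_{-t}H)\rho^++K|\rho|\,p,\qquad\dot\rho^-=(M-K+u_{-t}H)\rho^-+|\rho|\,b .
$$
With $A=\|u\|\max|h|$, we have $\big|\log(|\rho_{-t}|/|\rho_0|)\big|\le A\sqrt t$. Variation of constants therefore gives
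$$
\int_0^\infty e^{-Kt-A\sqrt t}R_t(u)\,dt\ \le\ \Pi_1(u)-\Pi_2(u)\ \le\ \int_0^\infty e^{-Kt+A\sqrt t}R_t(u)\,dt .
$$
It also shows that each label $\alpha\ne\star$ has $\Pi(u)$-probability at most
$$
Kq\int_0^\infty e^{-Kt+2A\sqrt t}dt\le q\int_0^\infty e^{-t+2A\sqrt t}dt.
$$
Since $R_t(u)\le Ce^{\|M\|t+A\sqrt t}$, these bounds extend to all $u\in L^2$ by truncation and dominated convergence.

Choose $q$ so that the labels other than $\star$ have total probability at most $1/4$ whenever $\frac12\|u\|^2\le E_0+1$. On this ball $\Pi_1\ge3/8$, so $F(u)\ge0$ if and only if $R_t(u)$ vanishes identically. Hence $V=E_0$. Admissibility follows as in Lemma \ref{real}.
\end{proof}

The control is now a scalar function of time, and we store the codes \eqref{code} in it as coefficients of trigonometric polynomials.

\emph{Step 1: interpolation.} Give each code $x_n$, $n\ge1$, an additional entry $x_n(0)=0$. Put $N=2m+2$ and
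$$
\Psi_k(t)=(1-\cos t)^k(1+\cos t)^{N-k},\quad0\le k\le N,\qquad\Psi[x]=\sum_{k=0}^mx(k)\Psi_k .
$$
The function $\Psi_k$ vanishes to order exactly $2k$ at $0$, and $\Psi[x]$ vanishes to order at least $N+2$ at $\pm\pi$. So any sequence $(x'_n)_{n\ge0}$ in $\Real^{m+1}$ defines a $C^{N+1}$ function
\begin{equation}\label{w}
w(t)=\Psi[x_n'](t-n\pi)+\Psi[x'_{n+1}](t-(n+1)\pi),\qquad n\pi\le t\le(n+1)\pi .
\end{equation}
The derivatives of $w$ of order less than $N$ at $n\pi$ determine $x'_n$.

Since $\Psi_k(t-\pi)=\Psi_{N-k}(t)$, on each interval $w$ belongs to the span $\mathcal W$ of the $N$ functions $\Psi_k$ with $k\ne m+1$. Their Wronskian $\mathsf W$ has no zeros outside $\pi\mathbb Z$. Indeed, $\Psi_k=(1+\cos t)^Ne^{k\vartheta}$ with $\vartheta=\log\tan^2(t/2)$ and $\dot\vartheta\ne0$, so $\mathsf W$ is a nonzero multiple of a Vandermonde determinant. It follows that a $C^N$ function $w$ has the form \eqref{w} if and only if
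\begin{equation}\label{wr}
\text{the Wronskian of these $N$ functions and $w$ vanishes identically.}
\end{equation}
In that case Cramer's rule expresses the pair $x'_n,x'_{n+1}$, in an order depending on the parity of $n$, as rational polynomials in $w,\dots,w^{(N-1)},\cos t,\sin t$ divided by $\mathsf W$.

\emph{Step 2: the control system.} Let $x_0$ be the rational vector, supported on the entry of index $0$, for which $\Psi[x_0]^{(N)}(0)=-1$. For a function $w$ write
$$
g=w^{(N)}-aw^{(N-1)},
$$
where $a>0$ is a small rational. All the coefficients of $(1+\cos t)^N$ in the basis $\cos kt$, $0\le k\le N$, are positive. Hence for $w=\Psi[x_0]$ we have $1+w^{(N)}\ge c(1-\cos t)$ and $w^{(N-1)}(t)=-t+O(t^3)$. We can thus fix $a$ so that, for this $w$,
\begin{equation}\label{start}
g(0)=-1,\qquad\dot g(0)=a,\qquad1+g(t)\ge ct\quad\text{on }[0,\pi].
\end{equation}

Given $u\in L^2$, define $z$ and $w$ by
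\begin{equation}\label{sys}
\dot z=a(1-z)+u_tz,\quad z_0=0,\qquad w^{(N)}-aw^{(N-1)}=z-1,
\end{equation}
where the derivatives of $w$ of order less than $N$ at $0$ are those of $\Psi[x_0]$. Then $w\in C^N$, $z=1+g$, and
\begin{equation}\label{ug}
u\,(1+g)=\dot g+ag\quad\text{a.e.}
\end{equation}
The vector $\mathbf z=(z,w,\dots,w^{(N-1)},\cos t,\sin t)$ solves an affine equation with rational coefficients and rational initial value, in which $u$ enters only through the term $uz$. Therefore the monomials of degree at most any given number in the entries of $\mathbf z_t-\mathbf z_0$ form a vector $f_t$ as in Lemma \ref{realct}. The label $\star$ is the constant monomial, and $h$ is the exponent of $z$. So we may take $R_t=S(\mathbf z_t)$ for any nonnegative rational polynomial $S$.

\emph{Step 3: the equations.} Draw an arrow $x\to x'$ in $\Real^{m+1}$ if either $(x,x')=(x_0,x_1)$, or $x(0)=x'(0)=0$ and $P(x,x')=0$. Call two points adjacent if an arrow joins them in either direction. Using sums of squares and products, write adjacency as the vanishing of a rational polynomial $\hat P(x,x')$.

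Substitute the expressions from Cramer's rule into $\hat P$, and clear the denominators by a power of $\mathsf W$. Let $S$ be the square of the result plus the square of the Wronskian in \eqref{wr}. Its degree is bounded independently of $e$. By Step 1, $R_t(u)$ vanishes identically if and only if $w$ has the form \eqref{w} for a \emph{walk} $(x_n')$, that is, a sequence which starts at $x_0$ and has adjacent consecutive terms.

\emph{Step 4: a walk of finite energy makes every step of the machine.} On $\mathcal W$, the map $w\mapsto\dot g+ag=w^{(N+1)}-a^2w^{(N-1)}$ is injective. Indeed, among trigonometric polynomials it annihilates only constants, and $2^N=\sum_k\binom Nk\Psi_k$ is not in $\mathcal W$. So \eqref{ug} gives
$$
c\,\|(x'_n,x'_{n+1})\|\le\|u\|_{L^2[n\pi,(n+1)\pi]}\big(1+C\|(x'_n,x'_{n+1})\|\big).
$$
As $u\in L^2$, this forces $x'_n\to0$.

Let $\mathcal C_n$ consist of $x_n$ and all points from which $x_n$ can be reached along arrows. No arrow enters $x_0$. By \eqref{det}, every point $x\ne x_0$ of $\mathcal C_n$ has $x(0)=0$ and $x(1)\ge\gamma_n$. Thus $\mathcal C_n$ is bounded away from the origin, and each of its points has exactly one outgoing arrow. An arrow which ends in $\mathcal C_n$ starts in $\mathcal C_n$, and the arrow out of any point of $\mathcal C_n\setminus\{x_n\}$ ends in $\mathcal C_n$. So a walk can leave $\mathcal C_n$ only by the step from $x_n$ to $x_{n+1}$. Our walk starts in $\mathcal C_n$ and tends to zero, so it makes this step for every $n$.

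\emph{Step 5: the energy.} With $g$ computed from $w=\Psi[x](t)+\Psi[x'](t-\pi)$, put
$$
E(x,x')=\frac12\int_0^\pi\Big(\frac{\dot g+ag}{1+g}\Big)^2dt .
$$
Fix $\eps$ in \eqref{code} small, independently of $e$. If the entries of $x$ and $x'$ are at most $\eps$ in absolute value, then $|g|\le1/2$, and $E$ is smooth on this set. For the pair $(x_0,x_1)$, the vector $x_1$ contributes $O(\eps t^2)$ to $g$ and $O(\eps t)$ to $\dot g$. By \eqref{start}, we then have $1+g\ge ct$ and $|\dot g+ag|\le Ct$, uniformly in $e$.

By Step 4 and \eqref{ug}, every $u\in L^2$ with $R\equiv0$ has energy at least $\sum_{n\ge0}E(x_n,x_{n+1})$. If this sum is finite, it is attained. To see this, define $w$ by \eqref{w} from the walk $(x_n)$, and put $u=(\dot g+ag)/(1+g)$; then $z=1+g$ and $w$ solve \eqref{sys}. So in this case $E_0$ equals the sum, which is positive.

For $n\ge1$, let $\hat x_n$ be $x_n$ with all entries but the last set to zero, and let $\mathbf e$ be the last unit vector. The machine does not print at the first step or at two consecutive steps. Hence, for total $\varphi_e$, the sum equals the right hand side of \eqref{cost}, now with
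\begin{align*}
\omega(r)&=E(0,\eps\mathbf e/r)+E(\eps\mathbf e/r,0),\\
\kappa(e)&=E(x_0,x_1)+\sum_{n\ge1}\big\{E(x_n,x_{n+1})-E(\hat x_n,\hat x_{n+1})\big\}.
\end{align*}
The numbers $\omega(r)$ are computable and tend to zero, and they are positive by the injectivity in Step 4. The terms of the last series are $O(n2^{-n})$, uniformly over all $e$. So $\kappa$ is a bounded computable sequence.

Lemmas \ref{fix} and \ref{realct} now realize every left-c.e.\ number greater than $\max(0,\sup_e\kappa(e))$ as an exponent, with a fixed number of states. Multiplying $h$ by a positive integer $k$ divides the exponent by $k^2$. Hence every positive left-c.e.\ number is realized.\qed

\end{document}
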